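\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\hat{\Sigma}_{n}}

\begin{document}

\title{A Short Proof of the Optimal Uncertainty Size in\\
Distributionally Robust Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet and Si (2019) proved that the uncertainty size which minimizes the expected Stein loss of the Wasserstein robust precision matrix estimator is asymptotic to $\rho_*/n$, where $n$ is the sample size. We give a short, self-contained proof of their theorem. It compares the risk at the optimal size with the risk at $\rho_*/n$ and completes a square. The only probabilistic estimate is a moment bound for a sample mean. We also evaluate $\rho_*$ in closed form.
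\end{abstract}

\section{Introduction}

To estimate the inverse of a Gaussian covariance matrix, \cite{NKE} proposed maximizing the worst-case likelihood over a Wasserstein ball around the fitted distribution. The radius $\rho$ of the ball, called the uncertainty size, has to be tuned. Blanchet and Si \cite{BS} showed that the radius $\rho_n$ with the smallest expected Stein loss satisfies $n\rho_n\to\rho_*$ for an explicit $\rho_*>0$, although the fitted and the true distributions are at distance of order $n^{-1/2}$.

The proof in \cite{BS} passes to the limit in the first-order condition for $\rho_n$. For this it develops two-sided remainder bounds for the estimator and its derivative, and proves three uniform integrability statements using the joint density of the Wishart eigenvalues and large deviations. Separate arguments show that $\rho_n\neq0$ and that $\rho_n\to0$. We know of no other proof of the theorem. A related result for a different estimator appears in \cite{CNX}.

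Our aim is to prove the same theorem without any of these steps. We use optimality only to compare values of the risk. The troublesome samples are those whose covariance is far from the truth, and possibly almost singular, and a comparison needs very little information about them. At the unknown radius $\rho_n$ they can be discarded, since the loss is nonnegative. At the competing radius $\rho_*/n$ the estimator has norm $O(n^2)$ whatever the sample is, so Markov's inequality disposes of them. In particular, no moment of the inverse sample covariance is needed. What remains is a single quadratic inequality for $n\rho_n$, which gives consistency, the rate and the constant together.

Several ingredients are borrowed. The formula for the estimator is due to \cite{NKE}. Its derivative at $\rho=0$, the linearization of that derivative, the bound $d/\rho^2$ on its eigenvalues with the resulting lower bound on the loss, and the splitting of samples by their distance from the truth all occur in \cite{BS}. We prove each of these facts that we use. Expansions of the out-of-sample risk in a small robustness parameter are studied in \cite{AP,GKL,LW}, and the balance between a gain of order $\rho/n$ and a cost of order $\rho^2$ is explicit in \cite[Section 3]{LW}. Locating a minimizer by comparing values is standard in M-estimation \cite[Chapter 5]{vdV}. Our contribution is the one-sided comparison described above, which turns this balance into a proof about the exact minimizer over all $\rho\geq0$.

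Section \ref{sec:main} recalls the estimator and states the theorem, and Section \ref{sec:proof} proves it from three lemmas. Section \ref{sec:num} evaluates the constant in the examples of \cite{BS}. The lemmas are proved in the appendix.

\section{Basic Notions and Main Result}\label{sec:main}

Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^d$, with $\Sigma_0\succ0$, and set
\[
\Sn=\frac1n\sum_{i=1}^n\xi_i\xi_i^T .
\]
We take $n\geq d$, so that $\Sn\succ0$ almost surely. We write $\langle A,B\rangle=\tr(A^TB)$ and $\|A\|=\langle A,A\rangle^{1/2}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $\E[U;G]$ stands for $\E[U\mathbf 1_G]$. We abbreviate
\[
\tau_1=\tr(\Sigma_0^{-1}),\qquad \tau_2=\tr(\Sigma_0^{-2}).
\]

The Stein loss of $X\succ0$ is
\begin{equation}\label{stein}
L(X,\Sigma_0)=-\log\det(X\Sigma_0)+\langle X,\Sigma_0\rangle-d=\sum_{i=1}^d(z_i-1-\log z_i),
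\end{equation}
where $z_1,\ldots,z_d>0$ are the eigenvalues of $X\Sigma_0$. It is nonnegative and vanishes only at $X=\Sigma_0^{-1}$.

The Wasserstein distance $\mathbb W_2(\mathbb P,\mathbb Q)$ is the minimum of $(\E\|U-V\|^2)^{1/2}$ over all couplings of $U\sim\mathbb P$ and $V\sim\mathbb Q$; see \cite{Villani}. For $S\succ0$ and $\rho\geq0$, let $\mathcal P_\rho(S)$ consist of the centered normal laws $\mathbb Q$ with $\mathbb W_2(\mathcal N(0,S),\mathbb Q)\leq\rho$, and let
\begin{equation}\label{dro}
X(S,\rho)=\arg\min_{X\succ0}\Big\{-\log\det X+\sup_{\mathbb Q\in\mathcal P_\rho(S)}\E^{\mathbb Q}[\xi^TX\xi]\Big\}.
\end{equation}
The estimator of \cite{NKE} is $X_n^*(\rho)=X(\Sn,\rho)$. Its risk is
\[
R_n(\rho)=\E[L(X_n^*(\rho),\Sigma_0)]\in[0,\infty].
\]

\begin{theorem}[Blanchet and Si \cite{BS}]\label{thm}
For every $n\geq d$, the function $R_n$ attains its minimum on $[0,\infty)$. Every sequence $\rho_n$ of minimizers satisfies
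\begin{equation}\label{limit}
\lim_{n\to\infty}n\rho_n=\rho_*,\qquad\text{where}\quad
\rho_*=\frac{(d+1)\tau_1^{3/2}}{\tau_2}-\frac{1}{2\tau_1^{1/2}}>0 .
\end{equation}
\end{theorem}

\textbf{Remark:} The constant is positive because $\tau_2\leq\tau_1^2$. In \cite{BS} it is expressed through the weak limit $Z$ of $\sqrt n(\Sn-\Sigma_0)$, that is, the centered Gaussian matrix whose entries have the same covariances as those of $\xi_1\xi_1^T$. The expression is
\begin{equation}\label{original}
\rho_*=\frac{\tau_1}{4\tau_2}\,\E q(Z),\qquad\text{where}\quad
q(H)=\frac{4\tr(\Sigma_0^{-2}H\Sigma_0^{-1}H)}{\tau_1^{1/2}}-\frac{\big(\tr(\Sigma_0^{-2}H)\big)^2}{\tau_1^{3/2}} .
\end{equation}
Lemma \ref{lem:prob}(2) below shows that (\ref{limit}) and (\ref{original}) agree.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

We state three lemmas and then deduce the theorem. The first two lemmas are deterministic.

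\subsection{Auxiliary Results}

The estimator is obtained by adding to $S^{1/2}$ a matrix of norm $\rho$. Part (1) below is Theorem 3.1 of \cite{NKE}, with their multiplier $\gamma^*$ written as $1/t$.

\begin{lemma}\label{lem:est}
Let $S\succ0$ and $\rho\geq0$.
\begin{itemize}
\item[(1)] There is a unique $t\geq0$ for which $D=\frac12\big((S+4tI)^{1/2}-S^{1/2}\big)$ has $\|D\|=\rho$. The unique minimizer in (\ref{dro}) is $X(S,\rho)=(S^{1/2}+D)^{-2}$.
\item[(2)] $(\rho^2/d)I\preceq X(S,\rho)^{-1}\preceq 2S+2\rho^2I$.
\item[(3)] The map $X$ is smooth on $\{S\succ0\}\times[0,\infty)$, and
\[
\partial_\rho X(S,0)=A(S):=-2\big(\tr S^{-1}\big)^{-1/2}S^{-2}.
\]
\end{itemize}
\end{lemma}

The next lemma translates these facts to the loss $F(S,\rho)=L(X(S,\rho),\Sigma_0)$.

\begin{lemma}\label{lem:loss}
The function $F$ has the following properties.
\begin{itemize}
\item[(1)] There is a constant $C=C(\Sigma_0)$ such that, for all $S\succ0$ and $\rho>0$,
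\[
2d\log\rho-C\leq F(S,\rho)\leq C(\rho^{-2}+\rho^2+\tr S).
\]
\item[(2)] For all $S\succ0$ and $\rho\geq0$,
\begin{equation}\label{taylor}
F(S,\rho)=F(S,0)-\rho\,g(S)+\rho^2h(S,\rho),
\end{equation}
where $g(S)=\langle S-\Sigma_0,A(S)\rangle$ and $h$ is continuous. Moreover, $h(\Sigma_0,\rho)>0$ for every $\rho\geq0$, and $h(\Sigma_0,0)=a:=2\tau_2/\tau_1$.
\end{itemize}
\end{lemma}

Fix $\varepsilon>0$ smaller than the least eigenvalue of $\Sigma_0$. The symmetric matrices $S$ with $\|S-\Sigma_0\|\leq\varepsilon$ then form a compact set $K$ of positive definite matrices. Let $G_n$ be the event $\{\Sn\in K\}$, and define
\[
a_n(\rho)=\E[h(\Sn,\rho);G_n],\qquad
b_n=n\,\E[g(\Sn);G_n],\qquad
T_n(r)=n^2\,\E[F(\Sn,r/n);G_n^c].
\]

\begin{lemma}\label{lem:prob}
As $n\to\infty$,
\begin{itemize}
\item[(1)] $a_n(\rho)\to h(\Sigma_0,\rho)$, uniformly on each interval $[0,M]$;
\item[(2)] $b_n\to b:=\E q(Z)=4(d+1)\tau_1^{1/2}-2\tau_2\tau_1^{-3/2}$;
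\item[(3)] $T_n(r)\to0$ for each fixed $r>0$.
\end{itemize}
\end{lemma}

Observe that the constant in (\ref{limit}) satisfies $b=2a\rho_*$.

\subsection{Completion of the Proof of Theorem \ref{thm}}

By Lemma \ref{lem:loss}(1), $R_n(\rho)\geq2d\log\rho-C$ and $R_n(1)\leq C(2+\tr\Sigma_0)$. Hence there is an $M\geq1$, independent of $n$, such that $R_n(\rho)>R_n(1)$ for $\rho>M$. By Fatou's lemma $R_n$ is lower semicontinuous. So minimizers exist, and all of them lie in $[0,M]$.

Using (\ref{taylor}) on the event $G_n$, we obtain for every $r\geq0$ the identity
\[
n^2R_n(r/n)=n^2\,\E[F(\Sn,0);G_n]+a_n(r/n)\,r^2-b_nr+T_n(r).
\]
The first term on the right is finite and does not depend on $r$. Put $r_n=n\rho_n$. Since $R_n(\rho_n)\leq R_n(\rho_*/n)$ and $T_n(r_n)\geq0$, we have
\begin{equation}\label{key}
a_n(\rho_n)\,r_n^2-b_nr_n\;\leq\;a_n(\rho_*/n)\,\rho_*^2-b_n\rho_*+T_n(\rho_*)\;=\;-a\rho_*^2+o(1),
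\end{equation}
where the equality follows from Lemma \ref{lem:prob} and $b=2a\rho_*$.

The function $h(\Sigma_0,\cdot)$ has a positive minimum on $[0,M]$, so $\liminf a_n(\rho_n)>0$ by Lemma \ref{lem:prob}(1). As $b_n$ converges, (\ref{key}) forces $r_n$ to be bounded. Thus $\rho_n\to0$, and so $a_n(\rho_n)\to a$. We may therefore replace $a_n(\rho_n)$ and $b_n$ in (\ref{key}) by $a$ and $b$, with an error $o(1)$. This gives
\[
a(r_n-\rho_*)^2=ar_n^2-br_n+a\rho_*^2\leq o(1),
\]
and hence $n\rho_n\to\rho_*$. \qed

\medskip
\textbf{Remark:} Normality of the data is essential only for the evaluation of $\E q(Z)$. The same proof gives $n\rho_n\to\rho_*$, with $\rho_*$ as in (\ref{original}), whenever $\xi_1$ has a density, $\E\xi_1\xi_1^T=\Sigma_0$ and $\E\|\xi_1\|^{20}<\infty$. In this case $\rho_*>0$ follows from the Cauchy--Schwarz argument of \cite{BS}. Indeed, with $B=\Sigma_0^{-1/2}Z\Sigma_0^{-1}$, which is not almost surely zero,
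\[
q(Z)=4\tau_1^{-1/2}\|B\|^2-\tau_1^{-3/2}\langle\Sigma_0^{-1/2},B\rangle^2\geq3\tau_1^{-1/2}\|B\|^2 .
\]

\section{Numerical Examples}\label{sec:num}

The closed form can be checked against the simulations reported in \cite[Section 4]{BS}; we have run no new ones. For $d=1$ and $\Sigma_0=\sigma_0^2$, formula (\ref{limit}) gives $\rho_*=3\sigma_0/2$, the value found there. The simulations use $(\Sigma_0)_{ij}=10\times0.5^{|i-j|}$ with $d=1,3,5$. For $d\geq2$, the matrix $30\Sigma_0^{-1}$ is tridiagonal, with diagonal $(4,5,\ldots,5,4)$ and adjacent entries $-2$. Table \ref{tab} compares $\rho_*$ with the value of $n\rho_n$ on the regression line fitted in \cite{BS}, at the largest sample size used there.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$d$ & $\tau_1$ & $\tau_2$ & $\rho_*$ & fitted $n\rho_n$ & $n$\\
\midrule
1 & $1/10$ & $1/100$ & 4.74 & 4.60 & 1000\\
3 & $13/30$ & $73/900$ & 13.31 & 12.51 & 400\\
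5 & $23/30$ & $139/900$ & 25.51 & 25.39 & 400\\
\bottomrule
\end{tabular}
\caption{The constant (\ref{limit}) and the regression fits of \cite{BS}}
\label{tab}
\end{table}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:est}}

Put $Y=S^{1/2}+D=\frac12\big((S+4tI)^{1/2}+S^{1/2}\big)$. In an orthonormal eigenbasis of $S$, the matrices $S^{1/2}$, $D$ and $Y$ are diagonal. Their diagonal entries $s_i$, $\delta_i$ and $y_i$ satisfy
\[
y_i=s_i+\delta_i,\qquad \delta_iy_i=t .
\]

\begin{proof}[Proof of (1)]
As $t$ runs over $[0,\infty)$, each $\delta_i$ increases from $0$ to $\infty$ with positive derivative. So $\|D\|=\rho$ has exactly one solution $t$.

Let $\zeta\sim\mathcal N(0,I)$. The coupling $(S^{1/2}\zeta,Y\zeta)$ shows that $\mathcal N(0,Y^2)\in\mathcal P_\rho(S)$. The objective in (\ref{dro}) is therefore at least $-\log\det X+\langle X,Y^2\rangle$. This lower bound differs from $L(X,Y^2)$ by a constant, so its unique minimizer is $Y^{-2}$. It suffices to show that the bound is attained at $Y^{-2}$, that is, $\E^{\mathbb Q}[\xi^TY^{-2}\xi]\leq d$ for all $\mathbb Q\in\mathcal P_\rho(S)$.

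This is clear for $\rho=0$. For $\rho>0$, couple $U\sim\mathcal N(0,S)$ and $V\sim\mathbb Q$ so that the numbers $e_i=(\E(V_i-U_i)^2)^{1/2}$ satisfy $\sum_ie_i^2\leq\rho^2=\sum_i\delta_i^2$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E V_i^2\leq(s_i+e_i)^2\leq(s_i+\delta_i)(s_i+e_i^2/\delta_i).
\]
Dividing by $y_i^2$ and summing,
\[
\E[V^TY^{-2}V]\leq\sum_i\Big(\frac{s_i}{y_i}+\frac{e_i^2}{t}\Big)
\leq\sum_i\Big(\frac{s_i}{y_i}+\frac{\delta_i^2}{t}\Big)=\sum_i\frac{s_i+\delta_i}{y_i}=d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (2)]
For all $i$ and $j$ we have $\delta_j^2\leq t\leq y_i^2$. Averaging over $j$ gives $\rho^2/d\leq y_i^2$. Also, $y_i^2\leq(s_i+\rho)^2\leq2s_i^2+2\rho^2$.
\end{proof}

\begin{proof}[Proof of (3)]
Since $D=tY^{-1}$, the equation for $t$ reads $t\|Y^{-1}\|=\rho$. The matrix square root is smooth on positive definite matrices, so $Y$ and $t\|Y^{-1}\|$ are smooth in $(S,t)$ on the open set $\{S\succ0,\ S+4tI\succ0\}$. The $t$-derivative of $t\|Y^{-1}\|$ equals $(\tr S^{-1})^{1/2}>0$ at $t=0$, and equals $\sum_i\delta_i\,\partial_t\delta_i/\|D\|>0$ for $t>0$. By the implicit function theorem, $t$ is smooth in $(S,\rho)$ up to and including $\rho=0$, and hence so is $X=Y^{-2}$. At $t=0$ we have $y_i=s_i$ and $\partial_ty_i=1/s_i$, so $\partial_t(Y^{-2})=-2S^{-2}$. Multiplying by $\partial_\rho t=(\tr S^{-1})^{-1/2}$ gives $A(S)$.
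\end{proof}

\subsection{Proof of Lemma \ref{lem:loss}}

\begin{proof}[Proof of (1)]
Up to an additive constant, $F$ equals $\log\det X^{-1}+\langle X,\Sigma_0\rangle$. By Lemma \ref{lem:est}(2),
\[
d\log(\rho^2/d)\leq\log\det X^{-1}\leq\tr X^{-1}\leq2\tr S+2d\rho^2,
\qquad
0\leq\langle X,\Sigma_0\rangle\leq d\rho^{-2}\tr\Sigma_0 .
\]
The upper bound absorbs the additive constant because $\rho^{-2}+\rho^2\geq2$.
\end{proof}

\begin{proof}[Proof of (2)]
The gradient of $L$ in $X$ is $\Sigma_0-X^{-1}$, and $X(S,0)=S^{-1}$. By Lemma \ref{lem:est}(3), $F$ is smooth and $\partial_\rho F(S,0)=-g(S)$. Taylor's formula gives (\ref{taylor}) with the continuous function
\[
h(S,\rho)=\int_0^1(1-u)\,(\partial_\rho^2F)(S,u\rho)\,\mathrm du .
\]
At $S=\Sigma_0$, identity (\ref{taylor}) reduces to $F(\Sigma_0,\rho)=\rho^2h(\Sigma_0,\rho)$. This is positive for $\rho>0$, since then $D\neq0$ and so $X(\Sigma_0,\rho)\neq\Sigma_0^{-1}$.

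Finally, let $\lambda_i$ be the eigenvalues of $\Sigma_0$. By Lemma \ref{lem:est}, those of $X(\Sigma_0,\rho)\Sigma_0$ are $z_i=1-2\rho\tau_1^{-1/2}\lambda_i^{-1}+O(\rho^2)$. Since $z-1-\log z\sim(z-1)^2/2$ as $z\to1$, formula (\ref{stein}) yields $h(\Sigma_0,0)=2\tau_2/\tau_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prob}}

Each entry of $H_n=\Sn-\Sigma_0$ is the average of $n$ centered i.i.d.\ variables with finite tenth moment. Expand its tenth power. A product in which some sample index occurs exactly once has mean zero. The other products involve at most five distinct indices, so there are $O(n^5)$ of them, and their means are bounded by H\"older's inequality. Therefore
\begin{equation}\label{moment}
\E\|H_n\|^{10}=O(n^{-5}).
\end{equation}

\begin{proof}[Proof of (1)]
The function $h$ is bounded and uniformly continuous on $K\times[0,M]$, and $H_n\to0$ in probability by (\ref{moment}). Hence $\sup_{\rho\in[0,M]}|h(\Sn,\rho)\mathbf 1_{G_n}-h(\Sigma_0,\rho)|$ is bounded and tends to zero in probability. Its mean thus tends to zero.
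\end{proof}

\begin{proof}[Proof of (2)]
For small symmetric $H$ we have $(\Sigma_0+H)^{-1}=\Sigma_0^{-1}-\Sigma_0^{-1}H\Sigma_0^{-1}+O(\|H\|^2)$, and so
\[
A(\Sigma_0+H)=A(\Sigma_0)+2\,\frac{\Sigma_0^{-1}H\Sigma_0^{-2}+\Sigma_0^{-2}H\Sigma_0^{-1}}{\tau_1^{1/2}}
-\frac{\tr(\Sigma_0^{-2}H)\,\Sigma_0^{-2}}{\tau_1^{3/2}}+O(\|H\|^2).
\]
As $A$ is smooth, this holds uniformly for $\|H\|\leq\varepsilon$. Taking the inner product with $H$, we find a constant $C_1$ such that
\[
\big|\,g(\Sn)\mathbf 1_{G_n}-\langle H_n,A(\Sigma_0)\rangle-q(H_n)\big|\leq C_1\|H_n\|^3
\]
on $G_n$. After enlarging $C_1$, the bound holds on $G_n^c$ as well: there the first term vanishes, the other two are linear and quadratic in $H_n$, and $\|H_n\|>\varepsilon$.

Now take expectations and multiply by $n$. The linear term has mean zero. Since $q$ is a quadratic form and $\sqrt nH_n$ has the same second moments as $Z$, we have $n\E q(H_n)=\E q(Z)$. By (\ref{moment}) and Jensen's inequality, $n\E\|H_n\|^3=O(n^{-1/2})$. Thus $b_n\to\E q(Z)$.

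To evaluate the limit, choose orthonormal coordinates in which $\Sigma_0=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$. The coordinates of $\xi_1$ are then independent normal variables. Hence $\E Z_{ij}^2=\lambda_i\lambda_j$ for $i\neq j$, and the $Z_{ii}$ are uncorrelated with $\E Z_{ii}^2=2\lambda_i^2$. It follows that
\[
\E\tr(\Sigma_0^{-2}Z\Sigma_0^{-1}Z)=\sum_{i,j}\frac{\E Z_{ij}^2}{\lambda_i^2\lambda_j}=(d+1)\tau_1,
\qquad
\E\big(\tr(\Sigma_0^{-2}Z)\big)^2=\sum_i\frac{\E Z_{ii}^2}{\lambda_i^4}=2\tau_2,
\]
which gives the stated value of $b$.
\end{proof}

\begin{proof}[Proof of (3)]
Fix $r>0$. On $G_n^c$ we have $\|H_n\|>\varepsilon$, so Lemma \ref{lem:loss}(1) gives
\[
0\leq F(\Sn,r/n)\leq C_2(n^2+\|H_n\|)\leq C_3\,n^2\|H_n\|^{10},
\]
with constants depending only on $r$, $\varepsilon$ and $\Sigma_0$. By (\ref{moment}), $0\leq T_n(r)\leq C_3\,n^4\,\E\|H_n\|^{10}=O(1/n)$.
\end{proof}

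\end{document}
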